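# Online Active Risk Estimation at Twice the Clairvoyant Labeling Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Active risk estimation tailors the labeled test instances to one model and one test distribution. We study what happens when both keep changing. Requests for risk estimates on a pool arrive one at a time, and each must be answered at once. Labels are fixed and can be reused. The benchmark is the cheapest procedure that knows all requests in advance and may select instances adaptively.

We first consider unbiased estimates whose mean squared error is prescribed under a reference model with independent labels. We derive a sampling rule that spends at most twice the benchmark on every fixed sequence of requests, and we prove that no online procedure achieves a smaller factor. For finite label spaces, we then construct confidence intervals that are valid for every labeling. When the reference model is correct, their cost is within a constant factor of the benchmark. The constant depends on an arbitrarily small relative widening of the intervals, which cannot be avoided. For binary labels and the same widening, a polylogarithmic factor suffices even when requests are chosen in response to earlier estimates.

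## 1. Introduction

A test set is rarely used only once. Three situations illustrate this.

First, the population that a deployed model serves may drift, so that its risk is needed under one input distribution after another. Second, the model may be retrained or replaced, and each version has to be evaluated. Third, the questions may become more specific: an audit may ask for the risk on a subgroup, or for a tighter tolerance. In none of these situations are the later requests known when the first labels are bought.

Sawade et al. (2010) showed how to save labels in a single evaluation. They draw instances from a distribution that favors those with uncertain loss, and correct for this choice by weighting. The saving comes from specialization, so labels selected for one request may be of little use for the next. Two natural remedies are to merge the optimal samples of the individual requests, or to buy the cheapest sufficient supplement each time. Over $T$ requests, both can lose a factor of order $\sqrt T$.

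We ask how many additional labels it costs not to know the future. We compare with *every* procedure that is given the whole sequence in advance, including procedures with label-dependent sampling and nonlinear estimators. Costs are expectations under a reference model with independent labels, unless stated otherwise.

1. **Unbiased estimates.** For fixed sequences of requests, the optimal cost ratio is exactly 2 (Theorems 1 and 2). The upper bound holds for any pool, models, distributions and tolerances. The rule that attains it stores two numbers per instance.
2. **Confidence intervals.** For fixed sequences, finite label spaces and total failure probability at most $1/20$, the ratio is bounded by a constant if the intervals may be widened by any fixed factor above one (Theorem 3). Coverage holds at finite sample sizes however wrong the reference model is. Without widening, the ratio is unbounded (Proposition 1).
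3. **Feedback.** For binary labels, requests may depend on all earlier estimates. With the same widening, a polylogarithmic ratio holds with high probability for every labeling, relative to the benchmark under uniformly random labels (Theorem 4).

Section 2 defines the problem. Section 3 treats fixed sequences, with the sampling rule in Section 3.1 and confidence intervals in Section 3.2. Section 4 treats feedback. Section 5 reviews earlier work, and Section 6 summarizes the results and their limits. Longer proofs are deferred to the appendix.

## 2. Problem Setting

Let $D$ be a pool of $m\ge2$ instances. Each $x\in D$ has a label $y_x\in\mathcal Y$ that is revealed at unit cost and does not change. A *reference model* $P_\theta$ draws the labels independently from given distributions $p(y|x;\theta)$. It need not be one of the models under evaluation.

Request $t$ consists of a model $f_t$, a test distribution $p_t$ on $D$, and a tolerance $\varepsilon_t>0$. It asks for the risk
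$$R_t=\sum_{x\in D}p_t(x)\,\ell(f_t(x),y_x).$$
We center and scale the summands:
$$g_t(x,y)=\frac{p_t(x)}{\varepsilon_t}\Big(\ell(f_t(x),y)-\mathbb E_\theta\,\ell(f_t(x),y_x)\Big),\qquad v_t(x)=\mathbb E_\theta\, g_t(x,y_x)^2 .$$
The introspective risk $\mathbb E_\theta R_t$ is known without labels. Estimating $R_t$ to within $\varepsilon_t$ therefore amounts to estimating
$$Z_t=\sum_x g_t(x,y_x)=\frac{R_t-\mathbb E_\theta R_t}{\varepsilon_t}$$
to within 1. We assume that $0<v_t(x)<\infty$ unless $g_t(x,\cdot)\equiv0$. Instances of the latter kind are omitted from all sums that concern request $t$.

A *procedure* queries labels one at a time and outputs estimates $\hat Z_1,\dots,\hat Z_T$. Its decisions may depend on random coins and on all labels seen so far. It is *online* if it outputs $\hat Z_t$ before seeing request $t+1$. It is *clairvoyant* if it sees all requests at the start. Let $\pi(x)$ be the probability under $P_\theta$ that it queries $x$. Its *cost* is $|\pi|=\sum_x\pi(x)$.

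We consider two guarantees.

- A procedure is **accurate** if, for all $t$, the estimate $\hat Z_t$ is unbiased for every fixed labeling and $\mathbb E_\theta(\hat Z_t-Z_t)^2\le1$.
- A procedure is **valid** at levels $\delta_t$, which are supplied with the requests, if $\Pr(|\hat Z_t-Z_t|>1)\le\delta_t$ for all $t$ and every fixed labeling. Valid procedures may be biased.

Let $\mathrm{OPT}^{\rm a}_T$ and $\mathrm{OPT}^{\rm v}_T$ be the infimal costs of accurate and of valid clairvoyant procedures for the first $T$ requests. Until Section 4, the sequence of requests is arbitrary but fixed.

For binary labels, the choice $p(y|x;\theta)=1/2$ removes all modeling assumptions. We call it the *uniform model*. It satisfies $g_t(x,y)^2=v_t(x)$ for both labels, so the error and cost bounds for our procedures then hold for every single labeling.

## 3. Online Active Risk Estimation

We begin by determining the clairvoyant cost exactly. For $\pi\in[0,1]^D$, define
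$$V_t(\pi)=\sum_x v_t(x)\Big(\frac1{\pi(x)}-1\Big).$$

**Lemma 1 (Clairvoyant Cost).** *The query probabilities of every accurate procedure satisfy $V_t(\pi)\le1$ for all $t$. Moreover,*
$$\mathrm{OPT}^{\rm a}_T=\min\big\{|\pi| : \pi\in[0,1]^D,\ V_t(\pi)\le1\text{ for all }t\le T\big\}.\tag{1}$$

The first claim is proved in the appendix. To attain the minimum, give each instance an independent uniform number $U_x\in[0,1]$, query $x$ if $U_x\le\pi(x)$, and output
$$\hat Z_t=\sum_{x:\,U_x\le\pi(x)}\frac{g_t(x,y_x)}{\pi(x)}.\tag{2}$$
For each labeling this estimate is unbiased, with variance $\sum_xg_t(x,y_x)^2(1/\pi(x)-1)$. The mean of this variance under $P_\theta$ is $V_t(\pi)$.

If we keep the numbers $U_x$ and only ever increase $\pi$, no label is wasted. It remains to decide where to increase it.

### 3.1. Optimal Sampling Rule

The obvious choices fail. Take a core block and $T$ further blocks, all so large that the term $-1$ in $V_t$ is negligible. Use the zero-one loss, the uniform model and a common tolerance $\varepsilon$. Let $p_t$ spread mass $1-\gamma$ over the core and mass $\gamma=T^{-1/2}$ over block $t$. If $N_0$ and $N_t$ labels are spread over these two blocks, request $t$ requires
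$$\frac{(1-\gamma)^2}{N_0}+\frac{\gamma^2}{N_t}\le\frac1N,\qquad N=\frac1{4\varepsilon^2}.$$
The optimum for this request alone is $N_0=(1-\gamma)N$ and $N_t=\gamma N$. Merging these optima costs at least $\sqrt T N$. Buying the cheapest supplement in each round produces the same allocation. Yet $N_0=2N$ and $N_t=2\gamma^2N$ satisfy all requests at cost $4N$.

A good rule must notice that the core is needed repeatedly. Algorithm 1 does so by accumulating weighted variances under a square root.

---

**Algorithm 1: Online Active Risk Estimation**

Draw the numbers $U_x$ and set $s_0(x)=0$. For $t=1,2,\dots$:

1. Find the smallest $\lambda_t\ge0$ such that
$$s_t(x)=s_{t-1}(x)+\lambda_tv_t(x),\qquad \pi_t(x)=\min\big\{1,\sqrt{s_t(x)}\big\}$$
satisfy $V_t(\pi_t)\le1$.
2. Query all unlabeled $x$ with $U_x\le\pi_t(x)$.
3. Output the estimate of Equation 2 with $\pi=\pi_t$.

---

As a function of $\lambda_t$ with values in $[0,\infty]$, the quantity $V_t(\pi_t)$ is continuous, nonincreasing and eventually zero. Hence $\lambda_t$ exists and can be found by bisection, and $V_t(\pi_t)=1$ whenever $\lambda_t>0$. Instances that have not yet occurred in a request play no role, so the pool may grow over time.

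For the zero-one loss, $v_t(x)=p_t(x)^2u(1-u)/\varepsilon_t^2$ with $u=p(f_t(x)|x;\theta)$. For the squared loss and a Gaussian reference model $\mathcal N(\mu_x,\sigma_x^2)$,
$$v_t(x)=\frac{p_t(x)^2}{\varepsilon_t^2}\Big(2\sigma_x^4+4\sigma_x^2(f_t(x)-\mu_x)^2\Big).$$

**Theorem 1 (Cost of Online Estimation).** *For every fixed sequence of requests, Algorithm 1 is accurate, and $|\pi_T|\le2\,\mathrm{OPT}^{\rm a}_T$ for every $T$.*

*Proof.* We have $\lambda_t=\lambda_tV_t(\pi_t)$ for all $t$. The function $s\mapsto(s^{-1/2}-1)_+$ is nonincreasing, so
$$\lambda_t=\sum_{x:\,s_t(x)>0}\big(s_t(x)-s_{t-1}(x)\big)\big(s_t(x)^{-1/2}-1\big)_+\le\sum_x\int_{s_{t-1}(x)}^{s_t(x)}(s^{-1/2}-1)_+\,ds.$$
Write $\pi=\pi_T$ and restrict all sums to instances with $\pi(x)>0$. Summing over $t$ gives
$$\sum_t\lambda_t\le\sum_x\big(2\pi(x)-\pi(x)^2\big).$$
Let $\pi^*$ attain the minimum in Equation 1. Since $s_T\ge\pi^2$,
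$$\sum_t\lambda_t\ge\sum_t\lambda_tV_t(\pi^*)=\sum_xs_T(x)\Big(\frac1{\pi^*(x)}-1\Big)\ge\sum_x\Big(\frac{\pi(x)^2}{\pi^*(x)}-\pi(x)^2\Big).$$
Together, the two bounds give $\sum_x\pi(x)^2/\pi^*(x)\le2|\pi|$. By the Cauchy–Schwarz inequality, $|\pi|^2\le|\pi^*|\cdot2|\pi|$. □

**Theorem 2 (Optimality of the Factor 2).** *Let $c<2$ and $n\in\mathbb N$. For every accurate online procedure, there is a fixed sequence of requests on which its cost exceeds $c\,\mathrm{OPT}^{\rm a}_T$. The sequence uses a single binary classifier, the zero-one loss, the uniform model and the tolerance $1/(2\sqrt n)$.*

*Proof.* Let the pool consist of $T$ blocks of $n$ instances, all initially active. When $k$ blocks are active, request the risk under the uniform distribution on them. Then $v_t(x)=1/(k^2n)$ for each active instance.

Let $\pi_t(x)$ be the probability that the procedure has queried $x$ by the end of this round. By Lemma 1, the average of $1/\pi_t$ over the active instances is at most $k+1$. By Jensen's inequality, the average of $\pi_t$ is at least $1/(k+1)$. Some active block therefore contains at least $n/(k+1)$ labels in expectation. Call it $B_k$ and deactivate it.

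This construction uses only query probabilities, so it defines a fixed sequence. The procedure pays at least $n\sum_{k=1}^T1/(k+1)$ on it.

Now set $\pi^*=1/(2i)$ on $B_i$. The average of $1/\pi^*$ over $B_1\cup\dots\cup B_k$ is $k+1$, so $\pi^*$ satisfies every request. Its cost is $\frac n2\sum_{k=1}^T1/k$. The ratio of the two costs tends to 2 as $T\to\infty$. □

### 3.2. Confidence Intervals

The error bound of Theorem 1 is an average under the reference model, and it can mislead when that model is overconfident. We now make the error guarantee unconditional, so that the model affects only the cost. In this section, $\mathcal Y$ is finite and $p(y|x;\theta)>0$ for all $x$ and $y$.

**Theorem 3 (Online Confidence Intervals).** *Let $0<\eta\le1$. For every fixed sequence of requests with $\sum_t\delta_t\le1/20$, Algorithm 2 below has the following properties.*

*(i) For every labeling and every $t$, $\Pr(|\hat Z_t-Z_t|>1+4\eta)\le\delta_t$.*

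*(ii) Suppose that the labels are drawn independently from distributions with $\mathbb E\,g_t(x,y_x)^2\le\kappa\,v_t(x)$ for all $t$ and $x$, where $\kappa\ge1$ need not be known. Then, for every $T$, the expected number of labels after $T$ requests is at most*
$$C\,\kappa\ln(2\kappa)\,\eta^{-5}\,\mathrm{OPT}^{\rm v}_T,$$
*where $C$ is an absolute constant. Under $P_\theta$ one can take $\kappa=1$.*

Thus the intervals $\hat R_t\pm(1+4\eta)\varepsilon_t$, with $\hat R_t=\mathbb E_\theta R_t+\varepsilon_t\hat Z_t$, cover all risks simultaneously with probability at least $1-\sum_t\delta_t$.

The main step is to replace validity by a condition that is a sum over instances. Let
$$\beta_t=\ln(1/\delta_t),\qquad r_t(x)=\max_yg_t(x,y)-\min_yg_t(x,y).$$
For a weight $w\in[0,1]$, define
$$\varphi_{t,x}(w)=\begin{cases}r_t(x)/2&\text{if }w<\min\{1,\beta_tr_t(x)\}\quad(x\text{ is skipped}),\\[2pt] \dfrac{\eta\,\beta_tv_t(x)}{16\,w}&\text{if }\beta_tr_t(x)\le w<1\quad(x\text{ is sampled}),\\[6pt] 0&\text{if }w=1.\end{cases}$$
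These functions are bounded and right-continuous. They are nonincreasing because $v_t\le r_t^2/4$. For $w\in[0,1]^D$, let $\Phi_t(w)=\sum_x\varphi_{t,x}(w(x))$.

**Lemma 2 (Necessary Condition for Validity).** *Let $\pi$ be the query probabilities of a procedure that is valid at levels $\delta_t\le1/20$. Let $\rho=\min\{1,100\pi/\eta\}$. Then $\Phi_t(\rho)\le1+2\eta$ for all $t$.*

The functions $\Phi_t$ are not convex. Nevertheless, a slightly relaxed condition can be maintained online.

**Lemma 3 (Online Weights).** *There is a deterministic online rule that produces $w_1\le w_2\le\dots$ in $[0,1]^D$ with $\Phi_t(w_t)\le1+3\eta$. It satisfies $|w_T|\le(4/\eta)|\rho|$ for every $\rho\in[0,1]^D$ with $\Phi_t(\rho)\le1+2\eta$ for all $t\le T$.*

Both lemmas are proved in the appendix. With "skipped" and "sampled" referring to $w_t$, they give
$$|w_T|\le\frac{400}{\eta^2}\mathrm{OPT}^{\rm v}_T,\qquad\sum_{\text{skipped}}\frac{r_t(x)}2\le1+3\eta,\qquad\sum_{\text{sampled}}\frac{v_t(x)}{w_t(x)}\le\frac{64}{\eta\beta_t}.\tag{3}$$

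Algorithm 2 samples in proportion to $w_t$. It doubles the sampling rate until the observed labels confirm that the variance is small.

---

**Algorithm 2: Online Confidence Intervals**

Draw the numbers $U_x$ and set $\Gamma=2048/\eta^3$. For each request $t$, compute $w_t$ by Lemma 3. Then, for $j=0,1,\dots$:

1. For each $x$ that is not skipped, set $q_j(x)=\min\{1,2^j\Gamma w_t(x)\}$ and $I_x=\mathbf 1[U_x\le q_j(x)]$. Query $x$ if $I_x=1$ and $x$ is unlabeled.
2. With $X_x=g_t(x,y_x)/q_j(x)$, compute $Q_j=\sum_{x:\,q_j(x)<1}I_xX_x^2$.
3. If $Q_j\le\dfrac{\eta^2}{4(j+2)\beta_t}$, answer the request with
$$\hat Z_t=\sum_{\text{not skipped}}I_xX_x+\sum_{\text{skipped}}\frac{\max_yg_t(x,y)+\min_yg_t(x,y)}2 .$$

---

The loop ends because eventually all $q_j(x)$ equal 1. The proof of Theorem 3 is in the appendix. We next show that the widening is necessary.

**Proposition 1.** *For every online procedure that is valid at levels $\delta_t\le1/20$, and every $T$, there is a fixed sequence with $\mathrm{OPT}^{\rm v}_T\le1$ on which the procedure has cost at least $0.45\,T$.*

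*Proof.* Let $D_1=D$ have $2^T$ instances, and let $D_{t+1}$ be a uniformly random half of $D_t$. Request $t$ asks for the error rate of a fixed binary classifier on $D_t$, with tolerance $(k-1)/(2k)$, where $k=|D_t|$. The label of the single instance in $D_{T+1}$ suffices to answer all requests with certainty.

Fix the labels outside $D_t$. The event that no instance of $D_t$ is queried by the end of round $t$ does not depend on the labels in $D_t$, and neither does the estimate on this event. That estimate cannot be within the tolerance of both 0 and 1. The event therefore has probability at most $2\delta_t\le0.1$.

Hence $D_t\setminus D_{t+1}$ contains at least $0.45$ labels in expectation. Summing over $t$ proves the bound on average over the random sequences, and so for one of them. □

## 4. Requests That Depend on Earlier Estimates

A developer may tune the next model to earlier estimates, and an adversary may shift the test distribution in response to them. The requests then depend on the sample, and the error guarantees of Section 3 no longer apply. Equation 3, however, is deterministic and holds for whichever sequence occurs.

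We allow the requester to know all labels and all earlier estimates. The requester sees nothing else of the procedure's operation; in particular, its coins and label queries stay hidden.

**Theorem 4 (Feedback).** *Let $\mathcal Y=\{0,1\}$, let $m$ and $T$ be known, and let $0<\eta\le1$ and $0<\delta<1$. There is an online procedure such that, for every labeling and every such requester, the following holds with probability at least $1-\delta$. All estimates satisfy $|\hat Z_t-Z_t|\le1+4\eta$, and the number of labels is at most*
$$C\,\eta^{-5}\ln^5(2m)\,\ln(mT/\delta)\,\big(1+\mathrm{OPT}^{\rm v}_T\big).$$
*Here $C$ is an absolute constant, and $\mathrm{OPT}^{\rm v}_T$ refers to the realized sequence, the uniform model and the levels $\delta_t=1/20$.*

We reduce the theorem to a counting problem.

**Lemma 4 (Counting under Feedback).** *Consider $n\ge3$ tickets $z$ with known weights $\omega_z\in(0,1]$ and hidden bits $y_z$. Functions $u_1,\dots,u_k$ from tickets to $[0,1]$ arrive one at a time, and each may depend on the bits and on earlier answers. Let $\Omega$ be the total weight of the tickets on which some $u_i$ is nonzero. There is a procedure that, with probability at least $1-\delta$, reads $O\big((\Omega+\ln(nk/\delta))\ln n\big)$ bits and answers every $u_i$ with a number $A$ such that*
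$$\Big|\sqrt A-\sqrt{\textstyle\sum_z\omega_zy_zu_i(z)}\Big|\le\gamma,\qquad\gamma^2=O\big(\ln^3n\,\ln(nk/\delta)\big).$$

The procedure, given in the appendix, keeps a chain of independent samples. Neighboring samples are reweighted when they disagree. A potential argument shows that the last sample is never reweighted, so the requester learns nothing about it.

*Proof of Theorem 4.* Let $K=\lceil\log_2m\rceil$. For each $x\in D$ and $0\le i\le K$, create a ticket $(x,i)$ with weight $2^{-i}$ and bit $y_x$. Apply Lemma 4 with $k=2KT$. Let $\Gamma=C'K\gamma^2/\eta^3$ for a large absolute constant $C'$; we may assume $\gamma\ge1$.

For request $t$, write $g_t(x,y)=g_t(x,0)+a_xy$. Then $|a_x|=r_t(x)$ and $v_t(x)=a_x^2/4$. Compute $w_t$ with $\beta_t=\ln20$. Replace the term of each skipped instance by its midpoint, which contributes an error of at most $1+3\eta$. Among the other instances, query those with $\Gamma w_t(x)\ge1$ and use their exact terms.

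Every remaining instance is sampled in the sense of Section 3.2. Select its lightest ticket whose weight $\omega_x$ is at least $\Gamma w_t(x)$, and put $c_x=a_x/\omega_x$. We must estimate $\sum_x\omega_xc_xy_x$. By the definition of a sampled instance and Equation 3,
$$|c_x|\le\frac1\Gamma,\qquad\sum_x\omega_xc_x^2\le\frac{86}{\eta\Gamma}.$$

Let $d_l=2^{-l}/\Gamma$. Form $2K$ groups according to the sign of $c_x$ and the index $l\in\{0,\dots,K-1\}$ with $d_l/2<|c_x|\le d_l$. Ungrouped instances have $|c_x|\le1/(m\Gamma)$, so ignoring them causes an error of at most $1/\Gamma$.

For each group, submit the function that equals $|c_x|/d_l$ on its selected tickets and zero elsewhere. Add the answers, multiplied by $d_l$ and by the sign of the group. If $X$ is the true count of a group, its answer is off by at most $2\gamma\sqrt X+\gamma^2$, and $d_l^2X\le2\sum_{\text{group}}\omega_xc_x^2$. By the Cauchy–Schwarz inequality, the total error from the remaining instances is at most
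$$2\gamma\sqrt{\frac{4K\cdot86}{\eta\Gamma}}+\frac{4\gamma^2+1}\Gamma\le\eta .$$

The tickets ever selected for $x$ have distinct dyadic weights of at most $\max\{2\Gamma w_T(x),1/m\}$. Hence $\Omega\le4\Gamma|w_T|+2$. At most $\Gamma|w_T|$ instances are queried directly. Lemma 4 and the first bound in Equation 3 give the stated number of labels. □

## 5. Related Work

Sawade et al. (2010) minimize the asymptotic variance of a self-normalized estimator for one request. Active testing (Kossen et al., 2021; 2022; Ashouritaklimi et al., 2026) and active inference (Zrnic & Candès, 2024) add learned surrogates and control variates. For a single request, Algorithm 1 reduces to the familiar rule of sampling in proportion to the predicted standard deviation. Schmutz et al. (2026) consider a stream of instances for a fixed model, whereas in our setting the requests form the stream. Shekhar et al. (2023) give finite-sample confidence sequences for one weighted total. We are not aware of an earlier bound on the cost of online evaluation, relative to the clairvoyant optimum, that is independent of both $T$ and $m$.

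Several ingredients come from survey sampling. Equation 2 is the difference estimator (Cassel et al., 1976). For non-adaptive designs, the inequality of Lemma 1 is due to Godambe and Joshi (1965). Our proof for adaptive procedures uses an orthogonality argument known from decision trees (O'Donnell & Servedio, 2007). Equation 1 is a multivariate allocation problem, whose offline solution has the same square-root form as our rule (Bethel, 1989). Reusing the numbers $U_x$ goes back to Brewer et al. (1972). Cohen (2015) serves several objectives by taking the pointwise maximum of their inclusion probabilities, which is the merging rule of Section 3.1. A recent preprint (arXiv:2612.20624) couples the samples for two models while keeping their marginal laws fixed.

Theorem 1 and Lemma 3 follow the online primal-dual method (Buchbinder & Naor, 2009; Azar et al., 2016), whose ratios for general covering constraints are logarithmic. The integral estimate in Theorem 1 is the one behind AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010). Nested sets are a standard source of online lower bounds, and Proposition 1 embeds the usual example for online covering. The harmonic sums in Theorem 2 are the extremal case of Hardy's inequality for harmonic means.

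Lemma 2 uses a change of measure, as in bandit lower bounds (Kaufmann et al., 2016). We combine it with a coupling because the target itself depends on the unqueried labels. The stopping test of Algorithm 2 rests on an exponential inequality of the kind studied by Fan et al. (2015).

Holdout reuse under feedback was studied by Dwork et al. (2015) and Bassily et al. (2016). Lemma 4 borrows the description-length argument of the former, their idea of checking one sample against another, and the multiplicative updates of Hardt and Rothblum (2010). Nikolov and Tang (2026) obtain error bounds that depend on the query matrix. These works use a passively drawn sample, whereas Theorem 4 competes with the best active design for the realized requests. The $\varepsilon^{-3}$ lower bound of Lyu and Talwar (2024) does not apply to our procedure, because it requires answers that are also close to the empirical averages on the whole sample.

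## 6. Conclusion

Specializing a test set to the current request need not make later evaluations expensive. For unbiased estimation on a fixed sequence of requests, ignorance of the future costs a factor of exactly 2 in the worst case. With slightly wider intervals, unconditional coverage is possible at a constant factor for finite label spaces, and feedback can be tolerated at a polylogarithmic factor for binary labels.

The results concern risks on a pool whose labels do not change, and the benchmark is defined by a reference model with independent labels. They do not cover concept drift or savings from correlations between labels. We have not optimized the constants in Theorems 3 and 4, which are large, and we report no experiments. The smallest possible overhead under feedback remains open.

## Appendix

### Two Facts about Adaptive Queries

Let $S$ be the set queried by a procedure, and let $I_x=\mathbf 1[x\in S]$. Fix the coins. Runs on two labelings that differ only at $x$ coincide until $x$ is queried. This gives the first fact: neither $I_x$ nor $(1-I_x)\hat Z_t$ depends on $y_x$.

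Now let $h_x=h_x(y_x)$ be centered and square-integrable under $P_\theta$. For $x\ne x'$, the event that $x$ is queried and $x'$ is queried later does not depend on $y_{x'}$. Splitting according to the order of the two queries gives the second fact:
$$\mathbb E_\theta[I_xh_x\,I_{x'}h_{x'}]=0,\qquad\mathbb E_\theta[(I_xh_x)^2]=\pi(x)\,\mathbb E_\theta h_x^2.\tag{4}$$

When a proof concerns one request, we drop the index $t$ and write $g_x=g(x,y_x)$.

### Proof of Lemma 1

By the first fact, $\mathbb E_\theta[\hat Z(1-I_x)g_x]=0$. Unbiasedness and independence of the labels then give
$$\mathbb E_\theta[\hat Z\,I_xg_x]=\mathbb E_\theta[\hat Zg_x]=\mathbb E_\theta[Zg_x]=v(x).$$
In particular, $\pi(x)>0$. By Equation 4 and Bessel's inequality, $\mathbb E_\theta\hat Z^2\ge\sum_xv(x)/\pi(x)$. Unbiasedness also gives $\mathbb E_\theta[\hat ZZ]=\mathbb E_\theta Z^2=\sum_xv(x)$. Hence
$$1\ge\mathbb E_\theta(\hat Z-Z)^2=\mathbb E_\theta\hat Z^2-\sum_xv(x)\ge V(\pi).\qquad\square$$

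### Proof of Lemma 2

Put $c=100/\eta$ and $P_x=p(\cdot|x;\theta)$. Note that $\beta\ge\ln20$ and $\sqrt\delta<0.224$.

*Change of measure.* Draw pairs $(y_x,y'_x)$, independently over $x$, with marginals $P_x$ and some $P'_x$. Run the procedure on $y$. Let the hybrid labeling $\tilde y$ equal $y$ on $S$ and $y'$ elsewhere, and let
$$\Lambda=\prod_{x\in S}\frac{P'_x(y_x)}{P_x(y_x)}.$$
For fixed coins, the procedure is a decision tree. Multiplying by $\Lambda$ turns the probability of each leaf into its probability under $P'=\bigotimes_xP'_x$. Given the leaf, the unqueried coordinates of $\tilde y$ follow $P'$. Thus $\mathbb E\big[\Lambda\,\mathbf 1[|\hat Z-Z(\tilde y)|>1]\big]$ is the error probability under $P'$, which is at most $\delta$. Consequently,
$$\Pr\big(|\hat Z-Z(\tilde y)|>1\text{ and }\Lambda\ge\sqrt\delta\big)\le\sqrt\delta.\tag{5}$$

*Skipped instances.* Instances skipped under $\rho$ satisfy $c\pi(x)<\min\{1,\beta r(x)\}$. Suppose that their ranges sum to more than $2(1+\eta)$. Take an inclusion-minimal set $A$ of them with $r(A):=\sum_{x\in A}r(x)>2(1+\eta)$. Removing one element leaves a sum of at most 4, so
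$$\mathbb E|S\cap A|\le(4\beta+1)/c\le5\beta/c.$$

Mark each $x\in A$ independently with probability $1-\eta/16$. Define $y^+$ and $y^-$ by replacing each marked label with a maximizer or a minimizer of $g(x,\cdot)$, respectively. Both likelihood ratios are at least $(\eta/16)^{|S\cap A|}$. By Markov's inequality, this quantity is below $\sqrt\delta=e^{-\beta/2}$ with probability at most $10\ln(16/\eta)/c\le0.28$.

The difference $Z(\tilde y^+)-Z(\tilde y^-)$ equals $r(A)$ minus the ranges of the elements of $A$ that are queried or unmarked. This deficit has mean at most $(1/c+\eta/16)\,r(A)$. Except with probability $0.145$, it is below $\eta\,r(A)/2$, and then the difference exceeds $2(1+\eta)(1-\eta/2)\ge2$. In that case $\hat Z$ is wrong for one of the two hybrids.

Equation 5 now gives $1\le0.28+0.145+2\sqrt\delta<1$, a contradiction. The skipped instances therefore contribute at most $1+\eta$ to $\Phi(\rho)$.

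*Sampled instances.* These satisfy $\beta r(x)\le\rho(x)=c\pi(x)<1$. All sums in this step run over them. Suppose that $W=\sum_x\beta v(x)/\rho(x)>16$, and set
$$k_x=\frac{8\beta}{W\rho(x)},\qquad P'_x(y)=\big(1+k_xg(x,y)\big)P_x(y).$$
Since $|g(x,y)|\le r(x)$, we have $|k_xg(x,y)|\le1/2$. For all other instances, let $y'_x=y_x$.

Couple the labels as follows. If $g_x<0$, then with probability $k_x|g_x|$ draw $y'_x$ from the distribution proportional to $g(x,\cdot)_+P_x$. In all other cases let $y'_x=y_x$. Because $g_x$ is centered, $y'_x$ has law $P'_x$.

The increments $d_x=g(x,y'_x)-g_x$ are independent, lie in $[0,1/\beta]$, and have total mean $\sum_xk_xv(x)=8$. Their sum therefore has variance at most $8/\beta$. Each $d_x$ is independent of $I_x$, and $\pi(x)<1/c$. The inequalities of Chebyshev and Markov give
$$\Pr\Big(\sum_xd_x\le4\Big)\le\frac1{2\beta}\le0.17,\qquad\Pr\Big(\sum_xI_xd_x\ge2\Big)\le\frac4c\le0.04.$$
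Hence $Z(\tilde y)-Z(y)>2$, except with probability $0.21$.

Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$,
$$\ln\Lambda\ge\sum_xI_xk_xg_x-\sum_xI_xk_x^2g_x^2 .$$
By Equation 4, the second moment of the first sum and the mean of the second sum both equal
$$\sum_x\pi(x)k_x^2v(x)=\frac{64\beta}{cW}\le\frac\beta{25}.$$
Comparing each sum with $\beta/4$ gives $\Pr(\Lambda<\sqrt\delta)\le0.64/\beta+0.16\le0.38$.

Validity on $y$ and Equation 5 yield $1\le0.21+0.38+\delta+\sqrt\delta<1$, a contradiction. Thus $W\le16$, and the sampled instances contribute at most $\eta$. □

### Proof of Lemma 3

Let $b=1+2\eta$ and $b'=1+3\eta$. Given $\lambda_1,\dots,\lambda_{t-1}$, define for $\lambda\ge0$
$$F(\lambda)=\min_{w\in[0,1]^D}\Big(|w|+\sum_{i<t}\lambda_i\Phi_i(w)+\lambda\Phi_t(w)\Big).$$
The objective is lower semicontinuous and separates over instances, so it has a coordinatewise largest minimizer $w(\lambda)$. The rule sets
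$$\lambda_t=\inf\{\lambda\ge0:\Phi_t(w(\lambda))\le b'\},\qquad w_t=w(\lambda_t).$$
The choice $w\equiv1$ shows that $\lambda\Phi_t(w(\lambda))\le F(\lambda)\le m$. Hence $\lambda_t$ is finite.

Adding a nonincreasing function to a one-dimensional objective cannot decrease its largest minimizer. Therefore $w(\lambda)$ is nondecreasing in $\lambda$, and $w_t\ge w(0)=w_{t-1}$.

As $\lambda\downarrow\lambda_t$, the vectors $w(\lambda)$ decrease to some $w^\circ\ge w_t$. The function $F$ is continuous because $\Phi_t$ is bounded, and all $\varphi_{i,x}$ are right-continuous. Thus $w^\circ$ is a minimizer at $\lambda_t$ and satisfies $\Phi_t(w^\circ)\le b'$. By maximality, $w^\circ=w_t$. This proves the first claim.

Write $F_t=F(\lambda_t)$ and $F_0=0$. For $\lambda<\lambda_t$,
$$F_t\ge F(\lambda)\ge F(0)+\lambda\Phi_t(w(\lambda))\ge F_{t-1}+\lambda b'.$$
Letting $\lambda\uparrow\lambda_t$ and summing over $t$ gives $F_T\ge b'\sum_t\lambda_t$. Substituting $\rho$ into the objective gives
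$$F_T\le|\rho|+b\sum_t\lambda_t\le|\rho|+\frac b{b'}F_T .$$
Hence $|w_T|\le F_T\le b'|\rho|/\eta\le4|\rho|/\eta$. □

### Proof of Theorem 3

Fix a request and a stage $j$. Sums run over the instances that are not skipped and have $q_j(x)<1$. These instances are sampled, so
$$|X_x|\le b_j:=\frac1{2^j\Gamma\beta}.$$
Write $\tau_j=\eta^2/(4(j+2)\beta)$ for the stopping threshold.

*(i) Coverage.* Fix the labeling. By Equation 3, the error of an output at stage $j$ is at most $1+3\eta+|E_j|$, where $E_j=\sum_x(I_x-q_j(x))X_x$.

Let $\lambda=\pm2(j+2)\beta/\eta$, so that $|\lambda X_x|\le1/2$. The inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$ gives
$$\mathbb E\exp\big(I_x(\lambda X_x-\lambda^2X_x^2)\big)\le1+q_j(x)\lambda X_x\le e^{q_j(x)\lambda X_x}.$$
By independence, $\mathbb E\exp(\lambda E_j-\lambda^2Q_j)\le1$.

If $Q_j\le\tau_j$ and $|E_j|>\eta$, the exponent exceeds $(j+2)\beta$ for one of the two signs. This has probability at most $2\delta^{j+2}$. The sum over all stages is $2\delta^2/(1-\delta)\le\delta$.

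*(ii) Cost.* Let $j_0$ be the least $j\ge0$ with $2^{j+1}\ge\kappa(j+2)$. Then $2^{j_0}=O(\kappa\ln(2\kappa))$. For $j\ge j_0$, Equation 3 gives
$$\mathbb EQ_j\le\frac{64\kappa}{2^j\Gamma\eta\beta}\le\frac{\tau_j}4 .$$

Fix an instance $x$, and let $Q_j^{-x}$ be $Q_j$ without the term of $x$. This variable is independent of $U_x$. If the test at stage $j$ fails, then $Q_j^{-x}>\tau_j-b_j^2$. The summands of $Q_j^{-x}/b_j^2$ are independent and lie in $[0,1]$, where $e^a\le1+2a$. Therefore
$$\Pr\big(Q_j^{-x}>\tau_j-b_j^2\big)\le\exp\Big(1-\frac{\tau_j-2\,\mathbb EQ_j}{b_j^2}\Big)\le\exp\Big(1-\frac{4^j\Gamma^2\eta^2\beta}{8(j+2)}\Big)\le e\,\delta^{j+1}.$$

Instance $x$ is queried during the first $T$ requests only in one of two cases. Either $U_x\le2^{j_0}\Gamma w_T(x)$, or there is a $j>j_0$ such that $U_x\le2^j\Gamma w_T(x)$ and some request fails its test at stage $j-1$. The probability of this is at most
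$$\Gamma w_T(x)\Big(2^{j_0}+e\sum_{j\ge1}2^j\sum_t\delta_t^j\Big)\le2^{j_0+1}\Gamma w_T(x),$$
since $\sum_t\delta_t^j\le20^{-j}$. Summing over $x$ and applying Equation 3 completes the proof. □

### Proof of Lemma 4

*The procedure.* Set
$$L=\lceil\log_2n\rceil+1,\qquad M=\ln n,\qquad b=\ln(64Lnk/\delta),\qquad\tau^2=80Mb.$$
For $j=1,\dots,L$, sample $j$ consists of independent indicators $I_{j,z}$ with means $\omega_z$. The samples are independent of each other. Define
$$\mu_0(z)=\omega_z,\qquad\mu_j(z)=I_{j,z}y_z+1/n\quad(j\ge1).$$
Maintain real functions $G_0,\dots,G_L$ on the tickets, initially zero. For the current query $u$, let
$$A_j=\sum_z\mu_j(z)e^{G_j(z)}u(z).$$
Computing these sums requires $y_z$ only if $u(z)>0$ and some $I_{j,z}=1$.

If $|\sqrt{A_j}-\sqrt{A_{j+1}}|\le\tau$ for all $j<L$, answer $A_0$. Otherwise take the smallest violating $j$; we say that *link $j$ fires*. Let $A^*=\max\{A_j,A_{j+1}\}$, and let $\sigma$ be the sign of $A_{j+1}-A_j$. Let $h$ be the power of two with $1/4<h\sqrt{A^*}/\tau\le1/2$. Update
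$$G_j\leftarrow G_j+\sigma hu,\qquad G_{j+1}\leftarrow G_{j+1}-\sigma hu/2,$$
and repeat the test. These updates preserve $\sum_j2^jG_j=0$.

*A potential.* Let $H=\sum_j2^j\sum_z\mu_j(z)e^{G_j(z)}$. Initially $H\le16n^2$. When link $j$ fires, we have $A^*>\tau^2$, so $h\le1/2$. We also have $|A_{j+1}-A_j|\ge\tau\sqrt{A^*}$. Using $e^a-1\le a+a^2$ for $|a|\le1$, we find that $H$ changes by at most
$$2^j\Big(-h\tau\sqrt{A^*}+\tfrac32h^2A^*\Big)\le-2^j\tau^2/8 .$$
Since $H\ge0$, the procedure terminates. Moreover, $A^*\le H\le16n^2$, so $h>1/(16n)$, and $h$ takes at most $2n$ values.

Let $s_j$ be the total number of firings of link $j$, with $s_L=0$. Define
$$\Psi_j(G)=\sum_z\Big(\mu_j(z)\big(e^{G(z)}-1\big)-\omega_zy_zG(z)\Big).$$
Because $\sum_j2^jG_j=0$, the total change of $H$ is
$$\sum_j2^j\Psi_j(G_j)\le-\frac{\tau^2}8\sum_j2^js_j.\tag{6}$$
We now bound the left side from below. The function $G_0$ vanishes outside the supports of the queries, and $e^a-1-ya\ge-1$ for $y\in\{0,1\}$. Hence $\Psi_0(G_0)\ge-\Omega$.

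*A tail bound.* We claim that, for $j\ge1$, every fixed $G$ and every $a>0$,
$$\Pr\big(\Psi_j(G)<-1-2Ma\big)\le e^{-a}.\tag{7}$$
Let $\bar G=\min\{G,M\}$. Since $e^G/n=e^{G-M}\ge G-\bar G$ and $\omega_z\le1$,
$$\Psi_j(G)\ge-1+\sum_{z:\,y_z=1}\Big(I_{j,z}\big(e^{\bar G(z)}-1\big)-\omega_z\bar G(z)\Big).$$
With $\lambda=1/(2M)\le1/2$, we have $e^{-\lambda(e^g-1)}\le1-\lambda g$ for all $g\le M$:

- For $0\le g\le M$, we have $\ln(1-\lambda g)\ge-\lambda g-\lambda^2g^2\ge-\lambda(e^g-1)$.
- For $g<0$, put $s=1-e^g$. Then $e^{\lambda s}\le1+\lambda(s+s^2/2)\le1-\lambda g$.

Each of the independent summands $W_z$ above therefore satisfies
$$\mathbb Ee^{-\lambda W_z}\le\big(1-\lambda\omega_z\bar G(z)\big)e^{\lambda\omega_z\bar G(z)}\le1.$$
Markov's inequality gives Equation 7.

*Describing the queries.* Fix the requester's coins. The *log* of a link lists, for each of its firings in order, the number of the current query and the value $\sigma h$. There are at most $4nk$ possible entries.

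Fix $j\ge1$ and condition on samples $1,\dots,j-1$. Then the log of link $j-1$ determines all queries. Indeed, links $j,\dots,L-1$ do not change $G_0,\dots,G_{j-1}$, and link $j-1$ fires only when no lower link is violated. We can thus replay each query. We run the links below $j-1$ until none is violated, apply the next log entry for this query to $G_{j-1}$ if there is one, and repeat. This reproduces the answer $A_0$ and hence the next query.

The logs of links $j-1$ and $j$ together also determine $G_j$. For each attainable value of these logs, the queries and $G_j$ are therefore fixed objects that do not depend on sample $j$.

*Union bounds.* Let $\xi=4nk\,e^{-b}=\delta/(16L)$. We use three events.

1. There are at most $(8nk)^s$ pairs of logs of total length $s\ge1$. Apply Equation 7 with $a=bs$ to each pair, and note that $G_j=0$ if both logs are empty. Except with probability $L\sum_{s\ge1}(2\xi)^s\le\delta/4$, we obtain for all $j\ge1$
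$$\Psi_j(G_j)\ge-3Mb\,(s_{j-1}+s_j).$$
2. A fixed set of tickets of weight $\Omega'$ contains more than $2\Omega'+a$ elements of sample $j$ with probability at most $e^{-a}$. Apply this with $a=(s+1)b$ to the union of the query supports, for each log of link $j-1$ of length $s\ge0$. Except with probability $2L\xi=\delta/8$, every sample $j$ requires at most $2\Omega+(s_{j-1}+1)b$ bits to be read.
3. For a sum $X$ of independent $[0,1]$-valued variables, the Chernoff bound gives $\Pr(|\sqrt X-\sqrt{\mathbb EX}|>\sqrt b)\le2e^{-b}$. Apply this to $X=\sum_zI_{L,z}y_zu(z)$ for the $k$ queries determined by the empty log of link $L-1$. The total failure probability is at most $\delta/8$.

*Conclusion.* Suppose that none of the three failures occurs. We have $\sum_{j\ge1}2^j(s_{j-1}+s_j)\le3\sum_j2^js_j$ and $\tau^2/8=10Mb$. Equation 6 thus gives
$$Mb\sum_j2^js_j\le\Omega\le n\le2^{L-1}.$$
Since $Mb>1$, it follows that $s_{L-1}=0$. Hence $G_L=0$ throughout, and the actual queries are those of the third event.

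For each query, $A_L$ differs from $X$ by at most 1. Therefore $\sqrt{A_L}$ is within $\sqrt b+1\le\tau$ of the square root of the true count. No link is violated when the answer is given, so the accuracy claim holds with $\gamma=(L+1)\tau$.

Finally, $b\sum_js_j\le\Omega$. By the second event, at most $(2L+1)\Omega+Lb$ bits are read. □
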